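# FZOO Revisited: A One-Lemma Proof of the Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

FZOO is a zeroth-order optimizer that divides a Rademacher finite-difference gradient by the standard deviation of the sampled losses. We give a short, self-contained proof of a corrected form of its convergence theorem. A correction is unavoidable, because the printed theorem is false. The original proof treats the normalizer as fixed during each step. In that setting we prove the printed inequality with its constant 64 replaced by an explicit quantity, and we show that this quantity is optimal up to an absolute factor. The proof consists of one lemma and one descent step. For the actual empirical normalizer we give a one-dimensional counterexample, and we prove a bound with a noise floor for its clipped version.

## 1 Introduction

Dang et al. [1] introduced FZOO to fine-tune language models using forward passes only. Their main theorem (Theorem 3.6 of the June 2025 arXiv version, to which we refer throughout) bounds the average squared gradient norm. Its proof splits the gradient estimate into a random-matrix term and a Taylor remainder. Three lemmas then control these terms and their cross products. **Is this expansion needed?**

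It is not. Once the second moment of the estimate is compared with the square of its *own mean*, no cross products remain, and that square cancels in the descent inequality.

The statement needs repair, however. **We do not prove the theorem exactly as printed, since it is false.** Our contributions are the following.

1. A short proof of the corrected theorem (Theorem 3.3). It covers the fixed normalizers of the original argument, as well as normalizers that depend on earlier steps. It also allows larger step sizes.
2. Counterexamples to the printed theorem, for both empirical and fixed normalizers. They show that the corrected constant has the right order (Propositions 4.1 and 4.2).
3. A bound for normalizers that depend on the current samples (Theorem 3.5).

## 2 Related Works

**Biased stochastic gradients.** Our descent step follows Ghadimi and Lan [2] and, most closely, the modified descent lemma of Ajalloeian and Stich [3]. We prove it in full. Choosing the step size before drawing the current sample is a familiar way to avoid correlation between them [4].

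**Zeroth-order estimators.** For Gaussian directions, Nesterov and Spokoiny [5] bound the second moment in terms of the estimator's mean, and Berahas et al. [6] obtain a bias of order $\sqrt d$. Lemma A.1 is a Rademacher counterpart of both facts and uses no smoothed objective. Its ingredients are classical: Bessel's inequality, and approximate integration by parts for random signs, as used for example in [7]. Rademacher estimators are analyzed in other settings in [8, 9].

**Normalized methods.** Sign-SGD and normalized SGD can fail to converge under noise [10, 11]. Proposition 4.1 adapts that mechanism to FZOO and its learning-rate rule. The closest successor to [1] is Ye and Luo [12]. They use concentration for sketching matrices to compare the empirical standard deviation with the gradient norm. Their stochastic analysis assumes uniformly bounded noise and adds a constant to the denominator, so it concerns a different statement. We know of no earlier proof of the bound in [1] other than the argument given there.

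## 3 Methods

Section 3.1 fixes notation, Section 3.2 recalls the printed claim, and Section 3.3 states our results. All proofs are in Appendix A.

### 3.1 Preliminaries

Let $\mathcal B$ be a random mini-batch from a finite dataset, and let $L(\theta)=\mathbb E\,L(\theta;\mathcal B)$ have a minimizer $\theta^*\in\mathbb R^d$. Step $t$ draws $\mathcal B_t$ and uniform vectors $u_1,\dots,u_N\in\{\pm1\}^d$, independently of each other and of the past. With $l_0=L(\theta_t;\mathcal B_t)$ and $l_i=L(\theta_t+\epsilon u_i;\mathcal B_t)$, the iteration is

$$
g_t=\frac1{\epsilon N}\sum_{i=1}^N(l_i-l_0)u_i,\qquad
\theta_{t+1}=\theta_t-\eta_tg_t,\qquad \eta_t=\frac{\eta}{\sigma_t}. \tag{1}
$$

We call $\sigma_t>0$ the *normalizer*. FZOO uses the *empirical* normalizer $\hat\sigma_t$, where $\hat\sigma_t^2=\frac1{N-1}\sum_{i=1}^N(l_i-\bar l)^2$ and $\bar l=\frac1N\sum_{i=1}^N l_i$. A normalizer is *predictable* if it is determined by the draws before step $t$. Deterministic sequences are predictable.

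Write

$$
\Delta=L(\theta_1)-L(\theta^*)>0,\qquad
G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\theta_t)\|^2 .
$$

A function $f$ is *$\mathcal L$-smooth* if $\nabla f$ is $\mathcal L$-Lipschitz. Equivalently, for all $x,y$,

$$
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac{\mathcal L}2\|y-x\|^2. \tag{2}
$$

### 3.2 The Printed Claim

Let $\mathcal V^2$ bound the variance of the mini-batch gradient. Put $\sigma_*=\max_{t\le T}\sigma_t$ and $S=\sum_{t\le T}\sigma_t^{-2}$. Theorem 3.6 of [1] assumes $\eta_t\le N/(16d\mathcal L)$ and

$$
\eta=\Big(\frac{\Delta}{4d\mathcal L\mathcal V^2S}\Big)^{1/2}. \tag{3}
$$

After its second term is rewritten using (3), its conclusion is

$$
G_T\le \frac{C\,\sigma_*\sqrt{d\mathcal L\Delta S}}{T}
+\frac{\sigma_*\eta S\mathcal L^3\epsilon^2}{T}\Big(\frac{d^3}{2N}+2Nd\Big) \tag{4}
$$

with $C=64$.

The proof in [1] makes three tacit assumptions.

- It applies (2) to each mini-batch loss.
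- It moves $\sigma_t^{-1}$ outside expectations as if it were deterministic.
- It bounds $N+d-1$ by $4d$, which requires $N\le3d+1$.

It also loses two quantities. A factor $\mathcal V$ disappears when (3) is substituted. The bias term $\eta_td^3\mathcal L^2\epsilon^2/(8N)$ disappears between two lines of the descent estimate.

### 3.3 Convergence Analysis

**Assumption 3.1 (Smoothness).** Each $L(\cdot\,;\mathcal B)$, and hence $L$, is $\mathcal L$-smooth.

**Assumption 3.2 (Bounded Variance).** For some $\mathcal V>0$ and all $\theta$, we have $\mathbb E\|\nabla L(\theta;\mathcal B)-\nabla L(\theta)\|^2\le\mathcal V^2$.

**Theorem 3.3 (Corrected convergence theorem).** *Let Assumptions 3.1 and 3.2 hold, and let $\sigma_t$ be predictable. Let $\sigma_*$ and $S$ be constants such that $\max_{t\le T}\sigma_t\le\sigma_*$ and $\sum_{t\le T}\sigma_t^{-2}\le S$ almost surely. Choose $\eta$ by (3), and suppose that*

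$$
\eta_t\le\frac{N}{(N+d-1)\mathcal L}. \tag{5}
$$

*Then (4) holds with*

$$
C=C_*:=5\mathcal V+7\epsilon^2\sqrt{d\mathcal L^3T/\Delta}.
$$

*It holds even when the last bracket in (4) is reduced to $d^3/(4N)$.*

**Remark 3.4.** For deterministic normalizers one may take $\sigma_*$ and $S$ exactly as in Section 3.2. The printed step-size condition implies (5) whenever $N\le15d+1$. Theorem 3.3 therefore covers the whole setting of the original argument, and there it gives the printed inequality verbatim whenever $C_*\le64$. The two summands of $C_*$ account for the two lost quantities.

The next result lets the normalizer depend on the current samples. It applies, for example, to $\hat\sigma_t$ clipped to an interval. Its step-size condition follows from the printed one when $N\le16$.

**Theorem 3.5 (Sample-dependent normalizers).** *Let Assumptions 3.1 and 3.2 hold. Fix constants $\eta>0$ and $0<\sigma_-\le\sigma_*$. Let $\sigma_t\in[\sigma_-,\sigma_*]$ be any function of the draws up to and including step $t$, and suppose $\eta_t\le1/(d\mathcal L)$. Then*

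$$
G_T\le\frac{2\sigma_*\Delta}{\eta T}+\frac{\sigma_*}{\sigma_-}\Big(\mathcal V+\frac{d\mathcal L\epsilon}2\Big)^2 .
$$

## 4 Counterexamples

### 4.1 Empirical Normalizers

With positive probability all $N$ directions coincide. Then $\hat\sigma_t=0$ and (1) is undefined, so the printed hypotheses cannot hold almost surely without some convention. We redraw the directions when they coincide. In the example below, this is the same as conditioning on all updates being defined.

**Proposition 4.1.** *There is a problem with $d=1$, $N=2$, $\mathcal L=\Delta=1$ and $\mathcal V=2$, satisfying Assumptions 3.1 and 3.2, for which the following holds. Let $\sigma_t=\hat\sigma_t$, $\epsilon>0$ and $T\ge36$. On every sample path, some $\eta$ satisfies (3) and $\eta_t\le N/(16d\mathcal L)$. For any such choice, $G_T\ge7/16$, while on every path the right side of (4) is at most $(3C+4\epsilon^2)/\sqrt T$.*

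Take $\epsilon=T^{-1/4}$ and $T=10^6$. Then (4) fails both for $C=64$ and for $C=C_*=17$.

### 4.2 Fixed Normalizers

**Proposition 4.2.** *Consider problems satisfying Assumptions 3.1 and 3.2, run with $\sigma_t\equiv1$, the rule (3), and $\eta_t\le N/(16d\mathcal L)$.*

*(a) Suppose there are absolute constants $c_0,c_1,c_2$ such that (4) always holds for $N=2$ with*

$$
C=c_0+c_1\mathcal V+c_2\epsilon^2\sqrt{d\mathcal L^3T/\Delta}.
$$

*Then $c_1\ge1/2$ and $c_2\ge1/\pi^2$. In particular, $C=64$ fails.*

*(b) If $N/d$ is unrestricted, (4) can fail even with $C=C_*$.*

## 5 Conclusion

In the setting of the original argument, the corrected FZOO bound follows from one lemma and one descent step. The constant 64 must be replaced by a quantity of the order of $C_*$. For the empirical normalizer even this bound is false, and we prove only a bound with a noise floor, after clipping.

## Appendix A: Detailed Convergence Analysis

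Sections A.1 and A.2 contain the entire proof of the main theorem. Set

$$
\beta=\tfrac32\mathcal L\epsilon\sqrt d,\qquad
K=\frac{N+d-1}{N}\le d,\qquad
R=\frac{d^3\mathcal L^2\epsilon^2}{4N}.
$$

### A.1 Properties of $g_t$

**Lemma A.1.** *Fix $\theta=\theta_t$ and $f=L(\cdot\,;\mathcal B_t)$, and take expectations over the directions only. Then $m=\mathbb E g_t$ satisfies*

$$
\|m-\nabla f(\theta)\|\le\beta,\qquad \mathbb E\|g_t\|^2\le K\|m\|^2+R.
$$

*Proof.* Let $u$ be uniform on $\{\pm1\}^d$, and put $y=\theta+\epsilon u$ and $a=(f(y)-f(\theta))/\epsilon$. Then $g_t$ is the average of $N$ independent copies of $au$, and $m=\mathbb E[au]$.

Write $u^j$ for the $j$th coordinate of $u$. Neither $f(\theta)$ nor $f(y-\epsilon u^je_j)$ depends on $u^j$, so

$$
m^j=\epsilon^{-1}\,\mathbb E\big[u^j\big(f(y)-f(y-\epsilon u^je_j)\big)\big].
$$

By (2) at the point $y$, this is within $\mathcal L\epsilon/2$ of $\mathbb E\,\partial_jf(y)$. Hence $\|m-\mathbb E\nabla f(y)\|\le\mathcal L\epsilon\sqrt d/2$. Since $\|\nabla f(y)-\nabla f(\theta)\|\le\mathcal L\epsilon\sqrt d$, the first claim follows.

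Next put $w=\nabla f(\theta)$. By (2) and $\mathbb E[uu^\top]=I$,

$$
(d\mathcal L\epsilon/2)^2\ge\mathbb E(a-\langle w,u\rangle)^2
=\mathbb Ea^2-2\langle w,m\rangle+\|w\|^2\ge\mathbb Ea^2-\|m\|^2 .
$$

Independence and $\|u\|^2=d$ now give

$$
\mathbb E\|g_t\|^2=\frac dN\,\mathbb Ea^2+\frac{N-1}N\|m\|^2\le K\|m\|^2+R. \qquad\blacksquare
$$

### A.2 Proof of Theorem 3.3

Condition on the draws before step $t$. This fixes $\eta_t$ and $v=\nabla L(\theta_t)$. The vector $m$ of Lemma A.1 now depends on $\mathcal B_t$, and its mean is $\bar m=\mathbb Eg_t$. The lemma and Assumption 3.2 give

$$
\|\bar m-v\|\le\beta,\qquad
\mathbb E\|m\|^2-\|\bar m\|^2\le\mathbb E\|m-v\|^2\le2\beta^2+2\mathcal V^2 .
$$

Condition (5) says that $\mathcal LK\eta_t\le1$. By (2) and the lemma,

$$
\begin{aligned}
2\,\mathbb E[L(\theta_{t+1})-L(\theta_t)]
&\le-2\eta_t\langle v,\bar m\rangle+\mathcal L\eta_t^2\big(K(\|\bar m\|^2+2\beta^2+2\mathcal V^2)+R\big)\\
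&\le\eta_t\big(\|\bar m-v\|^2-\|v\|^2+2\beta^2\big)+\mathcal L\eta_t^2(2d\mathcal V^2+R)\\
&\le-\eta_t\|v\|^2+3\beta^2\eta_t+\mathcal L\eta_t^2(2d\mathcal V^2+R).
\end{aligned}
$$

Take full expectations and sum over $t$. The left side sums to at least $-2\Delta$. We have $\eta_t\ge\eta/\sigma_*$ and $\sum_t\eta_t^2\le\eta^2S$, and Cauchy–Schwarz gives $\sum_t\eta_t\le\eta\sqrt{TS}$. Therefore

$$
G_T\le\frac{\sigma_*}T\Big(\frac{2\Delta}\eta+2d\mathcal L\mathcal V^2\eta S+3\beta^2\sqrt{TS}+\mathcal LR\,\eta S\Big).
$$

By (3), the first three terms in the bracket equal $\sqrt{d\mathcal L\Delta S}$ times $4\mathcal V$, $\mathcal V$ and $\frac{27}4\epsilon^2\sqrt{d\mathcal L^3T/\Delta}$, respectively. The last term is $\eta S\mathcal L^3\epsilon^2d^3/(4N)$. $\blacksquare$

### A.3 Proof of Theorem 3.5

Put $a_i=(l_i-l_0)/\epsilon$ and $b_i=\langle\nabla L(\theta_t),u_i\rangle$. Convexity of the squared norm gives $\|g_t\|^2\le\frac dN\sum_ia_i^2$. Since $d\mathcal L\eta_t\le1$, inequality (2) gives, on every path,

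$$
2[L(\theta_{t+1})-L(\theta_t)]
\le\frac{\eta_t}N\sum_i(a_i^2-2a_ib_i)
\le\frac\eta N\sum_i\Big(\frac{(a_i-b_i)^2}{\sigma_-}-\frac{b_i^2}{\sigma_*}\Big).
$$

We have $\mathbb Eb_i^2=\mathbb E\|\nabla L(\theta_t)\|^2$. By (2), the difference $a_i-b_i$ is within $d\mathcal L\epsilon/2$ of $\langle\nabla L(\theta_t;\mathcal B_t)-\nabla L(\theta_t),u_i\rangle$, whose second moment is at most $\mathcal V^2$. Minkowski's inequality gives $\mathbb E(a_i-b_i)^2\le(\mathcal V+d\mathcal L\epsilon/2)^2$. Take expectations, sum over $t$, and multiply by $\sigma_*/(\eta T)$. $\blacksquare$

### A.4 Proof of Proposition 4.1

Let $L(\theta;\mathcal B)=\sin\theta+2\xi\theta$, where $\xi$ is a uniform sign, and start at $\theta_1=0$. Then $L(\theta)=\sin\theta$, $\mathcal L=\Delta=1$ and $\mathcal V=2$.

After redrawing, $\{u_1,u_2\}=\{1,-1\}$, so

$$
g_t=2\xi_t+\frac{\sin\epsilon}\epsilon\cos\theta_t,\qquad \hat\sigma_t=\sqrt2\,\epsilon|g_t|.
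$$

Thus $1\le|g_t|\le3$ and $g_t$ has sign $\xi_t$. With $s=\eta/(\sqrt2\epsilon)$, we obtain

$$
\eta_t=\frac{s}{|g_t|},\qquad \theta_t=-s\sum_{k<t}\xi_k .
$$

Rule (3) becomes $s^2\sum_tg_t^{-2}=1/16$. For each sign sequence, the left side is continuous in $s$ and lies between $s^2T/9$ and $s^2T$. A positive solution therefore exists, and every solution satisfies $s^2\le9/(16T)$. For $T\ge36$ this gives $\eta_t\le s\le1/8=N/(16d\mathcal L)$.

The bound on $s$ holds on every path, so

$$
\mathbb E\theta_t^2\le\frac9{16T}\,\mathbb E\Big(\sum_{k<t}\xi_k\Big)^2\le\frac9{16}.
$$

Since $\cos^2\theta\ge1-\theta^2$, it follows that $G_T\ge7/16$.

Finally, $\sigma_*\sqrt S\le3\sqrt T$ and $\eta\sqrt S=1/4$. The right side of (4) is therefore at most $(3C+\frac{51}{16}\epsilon^2)/\sqrt T$. $\blacksquare$

### A.5 Proof of Proposition 4.2

We use full batches, so every $\mathcal V>0$ is admissible. Here $\sigma_*=1$ and $S=T$.

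**(a)** Take $d=1$, $L(\theta)=\theta^2/2$ and $\theta_1=1$. Then $\mathbb E[g_t\mid\theta_t]=\theta_t$, so

$$
\mathbb E\theta_t=(1-\eta)^{t-1},\qquad \eta=(8\mathcal V^2T)^{-1/2}. \tag{6}
$$

Choose $\mathcal V^2=T/2$ and $\epsilon=1/T$. Then $\eta=1/(2T)$, which is admissible for $T\ge4$. By (6), $\mathbb E\theta_t\ge1/2$ for $t\le T$, so $G_T\ge1/4$. As $T\to\infty$, the right side of (4) tends to $c_1/2$. Hence $c_1\ge1/2$.

Next fix any $d$ and $\epsilon$, and take

$$
L(\theta)=\frac{\epsilon^2}{\pi^2}\sum_{j=1}^d\sin\frac{\pi\theta^j}\epsilon,\qquad \theta_1=0,\qquad \mathcal L=\mathcal V=1 .
$$

Every queried loss is zero, so the iterates never move and $G_T=d\epsilon^2/\pi^2$. The step size is admissible for large $T$, and the right side of (4) tends to $c_2d\epsilon^2$. Hence $c_2\ge1/\pi^2$.

**(b)** Use the quadratic example with $N=48$, $\epsilon=1$ and $\mathcal V^2=1/(72T)$. Then $\eta=3=N/(16d\mathcal L)$, and (6) gives $G_T\ge4^{T-1}/T$. The right side of (4) with $C=C_*$ stays bounded as $T\to\infty$. $\blacksquare$
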